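\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{\bf Higher-Order Double AR Models Without Intercept: Superconsistency and a Threshold at Four Active Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the double AR model without intercept of any order, allowing some volatility coefficients to vanish. The innovations are i.i.d.\ with a finite fourth moment and a regular density, and the lags present in the model have greatest common divisor one. Whatever the Lyapunov exponent, the asymptotic regime of the quasi-maximum likelihood estimator (QMLE) is determined by the number $k$ of positive volatility coefficients. For $k=1,2,3,4$, the null volatility coefficients are estimated with errors of order at most $n^{-2}$, $n^{-1}$, $n^{-2/3}$ and $(n\log n)^{-1/2}$. When null coefficients are present, the unpenalized QMLE is asymptotically equivalent to the oracle that knows their positions if and only if $k\le4$. It is then asymptotically normal, with the same limit under local alternatives, although the true value is on the boundary. If the innovation density has finite Fisher information, the powers of $n$ are optimal, and the fixed-parameter limit theory extends to explosive models with a positive intercept. For the first-order model with symmetric innovations, we also construct an exact test of adequacy which, under the same conditions, has the optimal detection rate against second-order alternatives.
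\end{abstract}

\section{Introduction}

The conditional variances of economic and financial series change over time, and the ARCH model of Engle (1982) is the origin of most attempts to describe this. One of its descendants is the double autoregressive (DAR) model of Ling (2004, 2007),
\begin{equation}\label{dar}
y_t=\sum_{i=1}^p\phi_{0i}y_{t-i}+\eta_t\Big(\omega_0+\sum_{i=1}^p\alpha_{0i}y_{t-i}^2\Big)^{1/2},
\end{equation}
where $\omega_0>0$, $\alpha_{0i}\ge0$, and the $\eta_t$ are i.i.d. Its stationarity is governed by the sign of a Lyapunov exponent $\gamma_0$; see Cline and Pu (2004) and Ling (2007).

Inference without stationarity is well understood for first-order models. Explosive ARCH, GARCH and DAR models were treated by Jensen and Rahbek (2004), Ling and Li (2008), Francq and Zako\"{i}an (2012) and Chen, Li and Ling (2014). Chan and Ng (2009) considered explosive GARCH models of higher order, while Guo, Li and Li (2019, Remark 5) left the higher-order DAR case open. A second source of nonstationarity is a zero intercept, studied by Hafner and Preminger (2015, 2026), Li, Guo and Zhu (2015) and Li {\it et al.}\ (2018). Removing $\omega_0$ from (\ref{dar}) gives the DARWIN($p$) model
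\begin{equation}\label{model}
y_t=\sum_{i=1}^p\phi_{0i}y_{t-i}+\eta_t\sqrt{h_t},\qquad h_t=\sum_{i=1}^p\alpha_{0i}y_{t-i}^2 .
\end{equation}
Li, Guo and Zhu (2015) introduced it for $p=1$. They expected the higher-order versions to behave unlike classical models, and they asked how the adequacy of their model could be checked.

Both questions lead to null coefficients, which appear as soon as a model is compared with a larger one. For stationary series with enough moments, their effect is known. The quasi-maximum likelihood estimator (QMLE) converges at rate $\sqrt n$ to the projection of a normal vector on a cone; see Andrews (1999), Francq and Zako\"{i}an (2007), and Jiang, Li and Zhu (2020), who use self-weighting to remove the moment condition in DAR models. These results do not apply to (\ref{model}), which is nonstationary and has no lower bound on its volatility.

This paper shows that the answer for (\ref{model}) depends on the number $k$ of {\it active lags}, those with $\alpha_{0i}>0$. We assume a finite fourth moment, mild conditions on the innovation density, and that the lags present in the model have no common divisor. If $k\le4$, the null volatility coefficients are estimated faster than $\sqrt n$, and the boundary has no first-order effect. With no penalty or pretest, the QMLE does as well as if the active lags were known. If $5\le k<p$, the classical non-normal limit returns. The threshold does not depend on the values of the coefficients, on the innovation law, or on $\gamma_0$. Under a finite Fisher information condition, the powers of $n$ in our rates cannot be improved, and the same threshold holds for the explosive model (\ref{dar}).

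The reason is as follows. For $\sqrt{h_t}$ to fall below $\epsilon$ times the recent level of the series, $k$ observations must be small together. We prove that this has probability of order $\epsilon^k$, up to a factor $\epsilon^{o(1)}$, when $k\le4$. At such times an inactive lag would dominate the variance even with a coefficient of size $\epsilon^2$. The information about that coefficient therefore behaves like $\int_0^1\epsilon^{k-5}d\epsilon$, which is infinite exactly when $k\le4$. It is a classical fact that regressors with infinite variance speed up estimation (Davis, Knight and Liu, 1992). Here such regressors are produced by scale invariance, even with Gaussian innovations.

The same mechanism answers the question about model checking. For DARWIN(1) with symmetric innovations, the rank of a single observed ratio gives an exact test with the optimal detection rate against DARWIN(2). In contrast, the usual portmanteau tests have power tending to zero against a wide class of stationary alternatives.

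Section 2 describes the sample paths and Section 3 treats the QMLE. Section 4 deals with model checking, and Section 5 concludes. The proofs are in the Appendix.

\section{Sample path properties}

Write $Y_t=(y_t,\dots,y_{t-p+1})^\T$, and let $|\cdot|$ be the maximum norm. The initial value $Y_0$ is observed, nonrandom, and has nonzero entries. Let
$$S=\{i:\alpha_{0i}>0\},\qquad N=\{1,\dots,p\}\setminus S,\qquad k=\#S\ge1 .$$
A subscript $S$ or $N$ denotes the corresponding subvector.

\medskip\noindent{\bf Assumption 1.} {\it The $\eta_t$ are i.i.d.\ with $E\eta_t=0$, $E\eta_t^2=1$ and $\kappa_4=E\eta_t^4<\infty$. They have a continuous positive density $f$ with $\sup_x(1+x^4)f(x)<\infty$.}

\medskip\noindent{\bf Assumption 2.} {\it $\gcd\{i:(\phi_{0i},\alpha_{0i})\ne(0,0)\}=1$.}

\medskip
Symmetry of $\eta_t$ is not required. Assumption 2 holds whenever the first lag enters the mean or the variance. If it fails, $\{y_t\}$ consists of independent interlaced series, each of which satisfies it.

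\medskip\noindent{\bf Theorem 2.1.} {\it Let Assumptions 1 and 2 hold in model (\ref{model}).

$\mathrm{(i)}$ The direction $Y_t/|Y_t|$ is a uniformly ergodic Markov chain on the unit vectors with nonzero entries.

$\mathrm{(ii)}$ There are constants $\gamma_0\in\mathbb R$ and $\sigma\in(0,\infty)$ such that $n^{-1}\log|y_n|\to\gamma_0$ a.s.\ and
$$n^{-1/2}\big(\log|y_{[ns]}|-ns\gamma_0\big)\Longrightarrow\sigma\mathbb B(s)\quad\mbox{in }\mathbb D[0,1],$$
where $\mathbb B$ is a standard Brownian motion.}

\medskip
Part (ii) extends the path behavior found by Li, Guo and Zhu (2015) to every order, and shows that their estimator $n^{-1}\log|y_n/y_0|$ of $\gamma_0$ remains asymptotically normal. The chain in (i) is the collapsed chain of Cline and Pu (2004). They proved uniform ergodicity when the conditional mean and variance never vanish together, which permits at most one inactive lag.

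The quantities that matter for inference are
$$x_t=Y_{t-1}/\sqrt{h_t},\qquad z_t=(x_{t1}^2,\dots,x_{tp}^2)^\T .$$
They are functions of the direction, and expectations involving them refer to its stationary law. For $i\in S$, $x_{ti}$ is bounded. For the other lags we have the following result.

\medskip\noindent{\bf Theorem 2.2.} {\it Let Assumptions 1 and 2 hold, and let $j\in N$ and $0<\nu\le4$. Then
$$E|x_{tj}|^\nu<\infty\quad\mbox{if and only if}\quad\nu<k .$$
If $S=\{1,\dots,k\}$ and $p=k+1$, then $a^kP(|x_{tp}|>a)$ is bounded away from zero and infinity for $a\ge1$.}

\section{Quasi-maximum likelihood estimation}

Let $\theta=(\phi^\T,\alpha^\T)^\T$ range over the whole of $\Theta=\mathbb R^p\times([0,\infty)^p\setminus\{0\})$. The QMLE $\widehat\theta_n$ is any measurable maximizer over $\Theta$ of
$$L_n(\theta)=-\frac12\sum_{t=1}^n\Big\{\log\Big(\sum_{i=1}^p\alpha_iy_{t-i}^2\Big)+\frac{(y_t-\phi^\T Y_{t-1})^2}{\sum_{i=1}^p\alpha_iy_{t-i}^2}\Big\}.$$
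Define two rates by the table
\begin{center}
\begin{tabular}{c|ccccc}
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k\ge5$\\ \hline
$\delta_n^\phi$ & $n^{-1}$ & $(n\log n)^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$\delta_n^\alpha$ & $n^{-2}$ & $n^{-1}$ & $n^{-2/3}$ & $(n\log n)^{-1/2}$ & $n^{-1/2}$
\end{tabular}
\end{center}

\noindent{\bf Theorem 3.1.} {\it Let Assumptions 1 and 2 hold in model (\ref{model}). Then $\widehat\theta_n$ exists with probability tending to one, $\widehat\theta_n-\theta_0=O_p(n^{-1/2})$, $L_n(\widehat\theta_n)-L_n(\theta_0)=O_p(1)$, and
$$\widehat\phi_{nj}-\phi_{0j}=O_p(\delta_n^\phi),\qquad\widehat\alpha_{nj}=O_p(\delta_n^\alpha)\qquad\mbox{for all }j\in N .$$}

Here $\phi_{0j}$ need not be zero. Call $\phi_N$ {\it fast} if $k\le2$, and $\alpha_N$ fast if $k\le4$. Let $\theta_F$ collect the fast coordinates and $\theta_R$ the remaining ones. Let $x_{tR}$ and $z_{tR}$ be the subvectors of $x_t$ and $z_t$ that correspond to the mean and volatility coefficients in $\theta_R$. Put
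$$J=\mathrm{diag}\Big(Ex_{tR}x_{tR}^\T,\ \tfrac12Ez_{tR}z_{tR}^\T\Big),\qquad
s_t=\begin{pmatrix}\eta_tx_{tR}\\ \frac12(\eta_t^2-1)z_{tR}\end{pmatrix},\qquad I=Es_ts_t^\T .$$
These matrices are finite by Theorem 2.2, and the proof below shows that they are positive definite. Let $Z\sim N(0,J^{-1}IJ^{-1})$.

\medskip\noindent{\bf Theorem 3.2.} {\it Let Assumptions 1 and 2 hold at $\theta_0$. Fix $\lambda\in\mathbb R^{2p}$ with $\lambda_{p+j}\ge0$ for $j\in N$, and let the data follow model (\ref{model}) with parameter $\theta_n=\theta_0+\lambda/\sqrt n$.

$\mathrm{(i)}$ If $k\le4$ or $k=p$, then, whatever the value of $\lambda$,
$$\sqrt n(\widehat\theta_{nR}-\theta_{nR})\Longrightarrow Z,\qquad\sqrt n(\widehat\theta_{nF}-\theta_{nF})=o_p(1).$$

$\mathrm{(ii)}$ If $5\le k<p$, then
$$\sqrt n(\widehat\theta_n-\theta_n)\Longrightarrow\arg\min\big\{(\tau-Z)^\T J(\tau-Z):\ \tau_{p+j}\ge-\lambda_{p+j}\mbox{ for }j\in N\big\}.$$}

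Let $\widetilde\theta_n$ be the oracle estimator, which maximizes $L_n$ subject to $\alpha_N=0$.

\medskip\noindent{\bf Corollary 3.1.} {\it Let Assumptions 1 and 2 hold in model (\ref{model}), with $k<p$. The following are equivalent:
$\mathrm{(a)}$ $k\le4$;
$\mathrm{(b)}$ $\sqrt n(\widehat\theta_n-\widetilde\theta_n)=o_p(1)$;
$\mathrm{(c)}$ $\sqrt n(\widehat\theta_n-\theta_0)$ has a normal, possibly degenerate, limit.}

\medskip
{\it Remark 3.1.} If $p\le5$, the QMLE is asymptotically normal at every parameter value satisfying Assumption 2, including those on the boundary. Since the limit in Theorem 3.2(i) is free of $\lambda$, the oracle property does not come at the cost of a bias under $n^{-1/2}$ perturbations, as it does for Hodges' estimator.

\medskip
{\it Remark 3.2.} Suppose that the true model is DARWIN(1) and that any fixed order $p$ is fitted. Then $\widehat\phi_{n1}$ and $\widehat\alpha_{n1}$ have asymptotic variances $\alpha_{01}$ and $(\kappa_4-1)\alpha_{01}^2$, exactly as when $p=1$. Their asymptotic covariance is $\alpha_{01}^{3/2}E\eta_t^3\,E\,\mathrm{sign}(x_{t1})$, so under Assumption 1 the condition $E\eta_t^3=0$ of Li, Guo and Zhu (2015) can be dropped.

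\medskip
The next two results need a smooth density.

\medskip\noindent{\bf Assumption 3.} {\it $f$ is absolutely continuous and $\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$.}

\medskip\noindent{\bf Theorem 3.3.} {\it Let Assumptions 1--3 hold in model (\ref{model}). Let $\theta_n'\in\Theta$ be obtained from $\theta_0$ by adding $u_n$ to $\phi_{0N}$ and $v_n$ to $\alpha_{0N}$. The total variation distance between the laws of $(y_1,\dots,y_n)$ under $\theta_0$ and $\theta_n'$ tends to zero in each of the following cases:

$\mathrm{(i)}$ $u_n=O(n^{-\epsilon}\delta_n^\phi)$ and $v_n=O(n^{-\epsilon}\delta_n^\alpha)$ for some $\epsilon>0$;

$\mathrm{(ii)}$ $S=\{1,\dots,k\}$, $p=k+1$, $u_n=o(\delta_n^\phi)$ and $v_n=o(\delta_n^\alpha)$.}

\medskip
Thus no estimator improves on the powers of $n$ in the table locally uniformly. In case (ii) the logarithmic factors are optimal too.

\medskip\noindent{\bf Theorem 3.4.} {\it Let Assumptions 1--3 hold, and let the constant $\gamma_0$ of Theorem 2.1 be positive. Suppose that the data follow model (\ref{dar}) with any $\omega_0>0$, and that the estimators are computed as above, ignoring the intercept. Then Theorem 3.1, Theorem 3.2 with $\lambda=0$, and Corollary 3.1 remain true, with the same limits.}

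\medskip
Taking $\phi_0=0$, this covers data from an explosive ARCH($p$) model.

\section{Model checking}

Let $H_0$ state that the data follow a DARWIN(1) model whose innovations have a symmetric continuous law. Theorem 3.1 suggests that the best evidence on $H_0$ is found just after the series has come unusually close to zero. Put $r_t=y_t/y_{t-1}$, let $\widehat t$ be the index of the smallest of $|r_1|,\dots,|r_n|$, and define
$$\widehat p_n=\frac1{n-1}\,\#\{1\le t\le n:\ |r_t|\ge|r_{\widehat t+1}|\},$$
where $\widehat t+1$ is read as $1$ if $\widehat t=n$. We reject $H_0$ at level $\beta$ when $\widehat p_n\le\beta$. Consider two classes of alternatives, both with innovations satisfying Assumption 1.

\begin{description}
\item[$H_1$:] The data follow DARWIN(2) with fixed $\phi_1$ and $\alpha_1>0$, and with a bounded sequence $(\phi_{2n},\alpha_{2n})$ such that $n|\phi_{2n}|+n^2\alpha_{2n}\to\infty$.
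\item[$H_2$:] $y_t=\mu_t+\sigma_t\eta_t$, where $(\mu_t,\sigma_t,\eta_t)$ is strictly stationary and ergodic, $\mu_t$ and $\sigma_t$ are predictable, $\eta_t$ is independent of the past, $\sigma_t$ is bounded away from zero, and $E|y_t|^\nu<\infty$ for some $\nu>4$.
\end{description}

\noindent{\bf Theorem 4.1.} {\it Under $H_0$, $\widehat p_n$ is uniform on $\{1/(n-1),2/(n-1),\dots,1\}$ for every $n\ge2$. Under $H_1$ or $H_2$, $\widehat p_n\to0$ in probability.}

\medskip
By Theorem 3.3(ii), under Assumptions 1 and 3, no test has asymptotic power above its level when $n|\phi_{2n}|+n^2\alpha_{2n}\to0$. The detection rate of $\widehat p_n$ is therefore optimal.

Residual autocorrelations behave quite differently. The residuals of a fitted DARWIN(1) model are proportional to
$$e_t=\mathrm{sign}(y_{t-1})(r_t-\bar r_n),\qquad\bar r_n=n^{-1}\sum_{t=1}^nr_t .$$

\noindent{\bf Theorem 4.2.} {\it Under $H_2$, the sample autocorrelations of $\{e_t\}$ and $\{e_t^2\}$ at each fixed nonzero lag are $o_p(n^{-1/2})$. Hence the statistics of Ljung and Box (1978) and McLeod and Li (1983), with a fixed number of lags, tend to zero in probability.}

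\medskip
{\it Remark 4.1.} Under $H_2$ the residuals have very heavy tails, and such tails are known to shrink sample autocorrelations (Davis and Resnick, 1986). A flat residual correlogram, like the one in the exchange rate example of Li, Guo and Zhu (2015), is thus also what a stationary series in $H_2$ would produce.

\section{Concluding remarks}

Under Assumptions 1 and 2, the boundary of the parameter space affects the first-order theory of the DARWIN QMLE only when at least five volatility lags are active. With fewer, the rare times at which the volatility nearly vanishes determine the null coefficients so precisely that estimating them costs nothing.

Some questions are not settled here. We have not derived the limit laws of the fast coordinates at their own scale. For general lag sets, our upper and lower rates agree only up to a factor $n^{o(1)}$. The case $\omega_0>0$, $\gamma_0=0$ is not covered. Neither is the estimation of the coefficients that link the interlaced series when Assumption 2 fails.

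\appendix
\section*{Appendix: Technical Proofs}
\setcounter{section}{1}\setcounter{equation}{0}

\subsection*{Preliminary lemmas}

To cover local alternatives, we let the data in Lemmas A.1--A.4 be generated by any $\theta^*$ in a sufficiently small compact neighborhood of $\theta_0$ in $\Theta$. Then $h_t$, $x_t$, $z_t$ and $E$ refer to $\theta^*$, whereas $S$, $N$ and $k$ always refer to $\theta_0$. Positive constants $c$ and $C$ do not depend on $\theta^*$, and $\mathcal F_t$ is the history up to time $t$. Put
$$M_t=\max_{i\in S}|y_{t-i}|,\qquad U_t=\frac{|Y_t|}{\min_{0\le i<p}|y_{t-i}|},$$
so that $cM_t^2\le h_t\le C|Y_{t-1}|^2$. Let
$$B=\{\xi\in\mathbb R^p:\ |\xi_i|\le1\mbox{ for }i\in S,\ \ 1\le|\xi_j|\le2\mbox{ for }j\in N\}.$$

\noindent{\bf Lemma A.1.} {\it There is an integer $L$ such that, uniformly in $\theta^*$ and $Y_0$: $\mathrm{(i)}$ $P(U_L>K)\to0$ as $K\to\infty$; $\mathrm{(ii)}$ the law of $Y_{L+p}/|Y_L|$ dominates $c$ times Lebesgue measure on $B$.}

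\medskip\noindent{\it Proof.} (i) For later use, we allow an intercept $\omega\ge0$ in this part. Separating the initial values, write
$$y_t=a_t+\sum_{i<t}\phi_i^*y_{t-i}+\varepsilon_t,\qquad
\varepsilon_t=\eta_t\Big(\omega+b_t^2+\sum_{i<t}\alpha_i^*y_{t-i}^2\Big)^{1/2},\qquad t\ge1,$$
where $a_t=b_t=0$ for $t>p$. By homogeneity we may normalize $\varrho=|(a,b,\sqrt\omega)|$ to one. We consider all vectors $(a,b,\sqrt\omega)$ of norm one, which form a compact set.

Let $\sum_{j\ge0}\psi_jz^j=(1-\sum_i\phi_i^*z^i)^{-1}$. Then $y_t$ is a constant plus $\sum_{s=1}^t\psi_{t-s}\varepsilon_s$. Let $\Psi$ be the set of $j\in\{0,\dots,p\}$ with $\psi_j\ne0$ at $\theta_0$. These $\psi_j$ are also nonzero at $\theta^*$. If an integer $g$ divides all elements of $\Psi$, inversion of power series modulo $z^{p+1}$ shows that $g$ divides every $i$ with $\phi_{0i}\neq0$. Since $0\in\Psi$, Assumption 2 gives $\gcd(\Psi+S)=1$.

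Let $T$ be the set of $t$ for which the factor multiplying $\eta_t$ is a.s.\ positive. Three facts follow together by induction on $t$. The factor is a.s.\ zero if $t\notin T$. The vector $(\varepsilon_s:s\in T,s\le t)$ has a density. Its affine function $y_t$ is either a.s.\ zero or a.s.\ nonzero. The latter holds for $t\in T+\Psi$, so $T+\Psi+S\subset T$.

The set $T$ contains a point not exceeding $2p$. This is clear if $\omega>0$. Otherwise, $y_t\neq0$ a.s.\ at the first $t$ with $(a_t,b_t)\ne0$, and then $t+S\subset T$. Hence there is $L\ge p$, depending only on $\theta_0$, such that $y_t\ne0$ a.s.\ for all $t>L-p$.

For fixed innovations, $y_t$ is continuous in $(\theta^*,a,b,\omega)$. Therefore
\begin{equation}\label{tight}
P\big(\varrho/K<|y_t|<K\varrho\ \mbox{ for }L-p<t\le L\big)
\end{equation}
is a lower semicontinuous function on a compact set, and it increases to one as $K\to\infty$. By Dini's theorem the convergence is uniform, which proves (i).

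(ii) Choose $K$ with $P(U_L\le K)\ge1/2$. Condition on a value of $Y_L$ in this event, and rescale so that $|Y_L|=1$. Let $t=L+p+1$ and suppose that $Y_{t-1}\in B$. For $L<s<t$, the set $s-S$ is not contained in $t-S$, since the two sets are distinct and have the same size. Thus $M_s\ge1/K$, and $h_s$ is bounded above and away from zero. The joint density of $y_{L+1},\dots,y_{L+p}$ is then bounded below on $B$. \hfill$\Box$

\medskip
By (ii), the direction chain and the chain $X_t=(Y_{t-1}/|Y_{t-1}|,\eta_t)$ satisfy Doeblin's minorization in a fixed number of steps, uniformly in $\theta^*$. So $X_t$ has a two-sided stationary version, in which $\{y_t\}$ is defined up to a positive factor. The observed chain can be coupled to agree with it after a time that is tight uniformly in $\theta^*$. The next three lemmas concern the stationary version.

\medskip\noindent{\bf Lemma A.2.} {\it If $0<\nu\le4$ and $\nu<k$, then $(|Y_{t-1}|/M_t)^\nu$ is uniformly integrable over $\theta^*$. Each moment of $\log U_t$ and of $\log|y_t/y_{t-1}|$ is bounded uniformly in $\theta^*$.}

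\medskip\noindent{\it Proof.} Choose $C_0\ge1$ with $|Y_v|\le C_0(1+|\eta_v|)|Y_{v-1}|$. Put $\zeta_v=\max(1,M_v/|y_v|)$ and $G_v=C_0(1+|\eta_v|)\zeta_v^{1/k}$. The main step is the deterministic inequality
\begin{equation}\label{cut}
\frac{|Y_{t-1}|}{M_t}\le U_s\prod_{s<v<t}G_v,\qquad s<t .
\end{equation}
Let $\mu=|Y_s|/U_s$ be the smallest modulus of an entry of $Y_s$. For a level $\ell\in(M_t,\mu)$, consider the set $\mathcal Z=\{v:s-p<v<t,\ |y_v|<\ell\}$. It lies in $(s,t)$ and contains $t-S$, so it has at least $k$ elements. Each of its $k$ smallest elements $v$ has fewer than $k$ predecessors in $\mathcal Z$. Hence $v-S\not\subset\mathcal Z$, which means that $M_v\ge\ell$. We obtain
$$\sum_{s<v<t}1\{|y_v|<\ell\le M_v\}\ge k .$$
Integration against $d\ell/\ell$ gives $(\mu/M_t)^k\le\prod_{s<v<t}\zeta_v$, and this is trivial if $M_t\ge\mu$. Inequality (\ref{cut}) follows.

Next, $\zeta_v\le C\max(1,|\eta_v+a|^{-1})$ with an $\mathcal F_{v-1}$-measurable $a$. Split according to whether $|\eta_v+a|<\epsilon$, and use the bound on $(1+x^4)f(x)$. For any event $H$ and $\epsilon\in(0,1)$,
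$$E(G_v^\nu1_H\mid\mathcal F_{v-1})\le C\epsilon^{-\nu/k}E\{(1+\eta_v^4)1_H\mid\mathcal F_{v-1}\}+C\epsilon^{1-\nu/k}.$$
So the conditional laws of $G_v^\nu$ form a uniformly integrable family. The same is true of a product of a fixed number of consecutive factors, because a large product has a large factor and the factors can be integrated successively. Let $\Pi_s=\prod_{s-L<v\le s}G_v^\nu\ge1$. By Lemma A.1(i), we can fix $K$ such that
$$E(\Pi_s1\{U_s>K\}\mid\mathcal F_{s-L})\le1/2 .$$
Put $t_j=t-1-jL$. There is a.s.\ a first $j\ge0$ with $U_{t_j}\le K$. Applying (\ref{cut}) with $s=t_j$ gives
$$\Big(\frac{|Y_{t-1}|}{M_t}\Big)^\nu\le K^\nu\sum_{j\ge0}\ \prod_{0\le i<j}\Pi_{t_i}1\{U_{t_i}>K\}.$$
The $j$th term is uniformly integrable and has mean at most $2^{-j}$. This proves the first claim.

For $t-p<v\le t$, we have $|Y_t|/|y_v|\le(|Y_{v-1}|/M_v)\,\zeta_v\prod_{s=v}^tC_0(1+|\eta_s|)$. By H\"older's inequality, $U_t$ has a bounded moment of some positive order. The second claim now follows from $|y_t/y_{t-1}|\le C_0(1+|\eta_t|)U_{t-1}$ and $|y_{t-1}/y_t|\le(|Y_{t-1}|/M_t)\zeta_t$. \hfill$\Box$

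\medskip
For $\theta\in\Theta$, write $u=\phi-\phi^*$, $v=\alpha-\alpha^*$, and
$$m_t=u^\T x_t,\qquad w_t=\alpha^\T z_t=1+v^\T z_t,\qquad d_t(\theta)=\min(1,|m_t|+|w_t-1|),\qquad\rho(\theta)=\|d_t(\theta)\|_2 .$$

\noindent{\bf Lemma A.3.} {\it $\mathrm{(i)}$ With the sum taken over the integers $l\ge0$ such that $4^l|\alpha_N^*|\le1$,
\begin{equation}\label{shell}
\rho(\theta)^2\ge c\sum_l2^{-lk}\min\big(1,\ |u_S|^2+|v_S|^2+4^l|u_N|^2+16^l|v_N|^2\big).
\end{equation}
$\mathrm{(ii)}$ If $\rho\le\delta$ on a compact set $\mathcal A$, then $\|\sup_{\theta\in\mathcal A}d_t(\theta)\|_2\le2p\delta$.}

\medskip\noindent{\it Proof.} (i) By Lemma A.1(ii), $\rho^2$ is at least $c$ times the integral of $d_t^2$ over $Y_{t-1}=\xi\in B$. Split $B$ into the shells $B_l=\{\xi\in B:2^{-l-1}<|\xi_S|\le2^{-l}\}$. For the stated $l$, we have $h_t\le C4^{-l}$ on $B_l$. After rescaling $\xi_S$, the contribution of $B_l$ is at least
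$$c\,2^{-lk}\int_{B_0}\min\Big(1,\ \big|u_S^\T\xi_S+2^lu_N^\T\xi_N\big|+\Big|\sum_{i\in S}v_i\xi_i^2+4^l\sum_{j\in N}v_j\xi_j^2\Big|\Big)^2d\xi .$$
The functions $\xi_1,\dots,\xi_p$ are bounded and linearly independent on $B_0$, and so are their squares. This gives (\ref{shell}).

(ii) We use Auerbach's device. Among the vectors $\theta-\theta^*$ with $\theta\in\mathcal A$, choose a basis $\theta^{(i)}-\theta^*$ of their span that has maximal volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in this basis. Hence $d_t(\theta)\le\sum_id_t(\theta^{(i)})$ on $\mathcal A$, and the sum has at most $2p$ terms. \hfill$\Box$

\medskip\noindent{\bf Lemma A.4.} {\it Let $\mathcal G$ be a VC-subgraph class with envelope $G$, indexed in a jointly measurable way by a Borel subset of a Euclidean space. Then
$$E\sup_{g\in\mathcal G}\Big|\sum_{t=1}^n\{g(X_t)-Eg(X_t)\}\Big|\le C\sqrt n\,\|G(X_t)\|_2,$$
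where $C$ depends on $\mathcal G$ only through its VC index.}

\medskip\noindent{\it Proof.} For i.i.d.\ variables, this bound holds for any such measurable class whose $L^2$ covering numbers, relative to its envelope, are uniformly polynomial. VC-subgraph classes have this property (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.6.7). Centering preserves it, with envelope $\bar G=G+EG$. We reduce to the i.i.d.\ case by regeneration, as in Levental (1988).

After splitting the sum into finitely many arithmetic progressions, we may assume that Doeblin's minorization holds in one step. At each time an independent coin with success probability $\epsilon$ is tossed, and on success the state is drawn from the minorizing law. The successes start i.i.d.\ blocks $(X_1',\dots,X_l')$ of geometric length $l$. Block sums of centered functions have mean zero, and $E\sum_{i\le l}\bar G(X_i')^2=E(l)E\bar G^2$.

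The sum over $t\le n$ differs from the sum over the blocks starting in $[1,n]$ by an initial and a final piece. Each has expected supremum at most $\|\bar G\|_2\sum_{i\ge1}(1-\epsilon)^{i/2}$. The number of these blocks is a stopping time bounded by $n$, and the supremum over $\mathcal G$ of the absolute partial sums is a submartingale. It is therefore enough to treat exactly $n$ blocks.

By Cauchy--Schwarz, $(\sum_{i\le l}a_i)^2\le2\sum_{i\le l}(l+1-i)^2a_i^2$. Thus the block sums have an envelope $H$ given by $H^2=2\sum_{i\le l}(l+1-i)^2\bar G(X_i')^2$. Applied to differences, the same inequality shows that they inherit the covering bound, relative to $H$. Given $l\ge i$, the variable $l+1-i$ is independent of $X_i'$ and distributed as $l$. Hence $EH^2=2E(l^2)E(l)E\bar G^2$, and the i.i.d.\ bound applies. \hfill$\Box$

\subsection*{Proofs of Theorems 2.1 and 2.2}

Theorem 2.1(i) follows from Lemma A.1. The increment $\log|y_t/y_{t-1}|$ is a function of the uniformly ergodic chain $X_t$, and it is square integrable by Lemma A.2. The ergodic theorem and the invariance principle for mixing sequences (Billingsley, 1999, Section 19) give (ii), provided that the limiting variance is positive.

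To check this, condition on the directions at the times $0,p,2p,\dots$. By homogeneity, the increments of $\log|Y_t|$ between these times are conditionally independent. They are conditionally nondegenerate, because $Y_{t+p}$ has a density given $Y_t$. Thus $\mathrm{var}\{\log(|Y_{np}|/|Y_0|)\}\ge cn$ in the stationary version. Since $0\le\log|Y_t|-\log|y_t|\le\log U_t$, we get $\sigma>0$.

For Theorem 2.2, finiteness for $\nu<k$ follows from Lemma A.2. Lemma A.1(ii) gives $P(|x_{tj}|>a)\ge ca^{-k}$ for $a\ge1$, so $E|x_{tj}|^k=\infty$. In the special case, $|x_{tp}|>a$ implies $|y_{t-i}|\le C|y_{t-p}|/a$ for $i=1,\dots,k$. Since $h_{t-i}\ge cy_{t-p}^2$, each of these $k$ events has conditional probability at most $C/a$. \hfill$\Box$

\subsection*{Proof of Theorem 3.1}

We take $\theta^*=\theta_n$ as in Theorem 3.2. The stationary law of $X_t$ is a uniform limit of laws started from a fixed point, so it is weakly continuous in $\theta^*$. By uniform ergodicity, sample means of continuous, uniformly integrable functions of $(x_t,\eta_t)$ then converge in probability to their expectations at $\theta_0$. Write
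$$\Delta_n(\theta)=2\{L_n(\theta_n)-L_n(\theta)\}=\sum_{t=1}^nq_t(\theta),\qquad q_t(\theta)=q(m_t,w_t,\eta_t),$$
where $q(m,w,\eta)=\log w+(\eta-m)^2/w-\eta^2$. Steps 2 and 3 use the truncation and peeling methods of M-estimation (van de Geer, 2000).

\medskip\noindent{\it Step 1: compactness.} We have $c|\alpha|U_{t-1}^{-2}\le w_t\le p|\alpha||x_t|^2$ and $|x_t|\ge c$. The sample second moment matrix of $(\eta_t,x_t^\T)/|x_t|$ converges, and its limit is positive definite by Lemma A.1(ii). So, with probability tending to one,
$$n^{-1}\Delta_n(\theta)\ge\log|\alpha|+c(1+|u|^2)/|\alpha|-C\quad\mbox{for all }\theta\in\Theta .$$
On this event $\{\Delta_n\le0\}$ lies in a fixed compact set $\mathcal K\subset\Theta$. Hence $\widehat\theta_n$ exists and belongs to $\mathcal K$.

\medskip\noindent{\it Step 2: a minorant.} Note that $q+\eta^2\ge\log\max\{w,(\eta-m)^2\}$. As $(m,w)$ leaves all compact subsets of $\mathbb R\times(0,\infty)$, $q(m,w,\eta_t)\to\infty$ in probability. Since $f$ is bounded, $\log^-|\eta_t-m|$ is uniformly integrable over $m$. It follows that $E\min(q,2-\eta_t^2)\to1$. Choose $A\ge2$ so that this expectation is at least $1/2$ outside $\mathcal D=[-A,A]\times[1/A,A]$. Define $\underline q=q$ on $\mathcal D$, and $\underline q=\min(q,2-\eta^2)$ elsewhere.

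Let $d=\min(1,|m|+|w-1|)$. On $\mathcal D$ we have $Eq=\log w+1/w-1+m^2/w\ge cd^2$, while $d\ge1/2$ outside $\mathcal D$. Hence, for some $c_0>0$ and all $(m,w)$,
\begin{equation}\label{minor}
\underline q\le q,\qquad E\underline q(m,w,\eta_t)\ge2c_0d^2,\qquad
|\underline q|\le C\big[1+\eta^2+\log^-\max\{w,(\eta-m)^2\}\big]d .
\end{equation}
As functions of $(x_t,\eta_t)$ indexed by $(u,\alpha)$, the $\underline q_t(\theta)$ form a family definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), and definable families of sets in an o-minimal structure are VC classes (van den Dries, 1998, Chapter 5). So Lemma A.4 applies, with a constant free of $n$.

\medskip\noindent{\it Step 3: peeling.} For a compact set $\mathcal A\subset\mathcal K$, put $\mathcal A_\delta=\{\theta\in\mathcal A:\rho(\theta)\le\delta\}$ and
$$\bar d_\delta=\sup_{\theta\in\mathcal A_\delta}d_t(\theta),\qquad
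\Gamma=\sup_{\theta\in\mathcal A}\log^-\max\{w_t,(\eta_t-m_t)^2\}\le C(1+\log U_{t-1}).$$
Suppose that, for some $K_n\ge1$,
\begin{equation}\label{env}
\|\bar d_\delta\Gamma\|_2\le K_n\delta\quad\mbox{for all }\delta\ge n^{-1/2}.
\end{equation}
Let $V_n(\theta)=\sum_{t\le n}\underline q_t(\theta)-nE\underline q_t(\theta)$. For the stationary version, Lemmas A.3(ii) and A.4 give $E\sup_{\mathcal A_\delta}|V_n|\le CK_n\sqrt n\,\delta$. Summing over $\delta=2^j/\sqrt n$, $j\ge0$, we obtain
$$E\sup_{\theta\in\mathcal A}\frac{|V_n(\theta)|}{\{1+\sqrt n\rho(\theta)\}^{3/2}}\le CK_n .$$
By Young's inequality, $|V_n|\le c_0n\rho^2+O_p(K_n^4)$ uniformly on $\mathcal A$. This also holds for the observed data, because by (\ref{minor}) the terms before the coupling time are $O_p(1)$ uniformly on $\mathcal K$. Therefore, uniformly on $\mathcal A$,
\begin{equation}\label{basic}
\Delta_n(\theta)\ge\sum_{t=1}^n(q_t-\underline q_t)(\theta)+c_0n\rho(\theta)^2-O_p(K_n^4).
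\end{equation}

\noindent{\it Step 4: two applications.} First take $\mathcal A=\mathcal K$. Since $\bar d_\delta\le1$, H\"older's inequality and Lemmas A.2 and A.3(ii) give
\begin{equation}\label{holder}
\|\bar d_\delta(1+\log U_{t-1})\|_2\le C\delta^{0.99}\le Cn^{0.005}\delta,\qquad\delta\ge n^{-1/2}.
\end{equation}
As $\Delta_n(\widehat\theta_n)\le0$, (\ref{basic}) yields $n\rho(\widehat\theta_n)^2=O_p(n^{0.02})$.

Now take $\mathcal A=\{\theta\in\mathcal K:\rho(\theta)\le n^{-0.45}\}$, which contains $\widehat\theta_n$ with probability tending to one. The term $l=0$ in (\ref{shell}) gives $|\theta-\theta_n|\le C\rho(\theta)$ on $\mathcal A$. We show that (\ref{env}) holds with bounded $K_n$.

Let $k\le2$. Since $|\alpha_{nN}|\le Cn^{-1/2}$, we may use a term of (\ref{shell}) with $2^l$ of order $n^{1/4}$. It gives $\rho^2\ge cn^{-k/4}\min(1,n|v_N|^2)$, so $\sqrt n|v_N|\to0$ uniformly on $\mathcal A$. For $j\in N$, $\alpha_{nj}$ is either zero or a fixed positive multiple of $n^{-1/2}$. Hence, for large $n$, $\alpha\ge\alpha_n/2$ coordinatewise on $\mathcal A$. Then $w_t\ge1/2$ and $\Gamma\le\log2$.

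Let $k\ge3$. We split $E\bar d_\delta^2\Gamma^2$ over three events.
\begin{itemize}
\item If $|x_t|\le n^{0.4}$ and $|\eta_t|>n^{-0.04}$, then $|m_t|\le Cn^{-0.05}\le|\eta_t|/2$ for large $n$. So $\Gamma\le\log^-(\eta_t^2/4)$, which is square integrable and independent of $\bar d_\delta$. The contribution is at most $C\delta^2$.
\item The event $|\eta_t|\le n^{-0.04}$ is independent of $(\bar d_\delta,U_{t-1})$. By (\ref{holder}), it contributes at most $Cn^{-0.03}\delta^2$.
\item The event $|x_t|>n^{0.4}$ has probability at most $Cn^{-1.16}$, by Lemma A.2 with $\nu=2.9$. By H\"older's inequality, it contributes at most $C/n\le C\delta^2$.
\end{itemize}

Thus (\ref{basic}) holds with bounded $K_n$ for every $k$, and
\begin{equation}\label{rate}
n\rho(\widehat\theta_n)^2=O_p(1),\qquad\sum_{t=1}^n(q_t-\underline q_t)(\widehat\theta_n)=O_p(1),\qquad\Delta_n(\widehat\theta_n)=O_p(1).
\end{equation}
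In particular, $\widehat\theta_n-\theta_n=O_p(n^{-1/2})$.

\medskip\noindent{\it Step 5: the rates.} If $\lambda=0$, all $l\ge0$ are allowed in (\ref{shell}). Near $\theta_0$, single terms give $\rho^2\ge c|u_N|^k$ and $\rho^2\ge c|v_N|^{k/2}$. For $k=2$, the terms with $2^l|u_N|\le1$ give $\rho^2\ge c|u_N|^2\log(1/|u_N|)$. For $k=4$, those with $4^l|v_N|\le1$ give $\rho^2\ge c|v_N|^2\log(1/|v_N|)$. Together with (\ref{rate}), these bounds prove the theorem. \hfill$\Box$

\subsection*{Proofs of Theorem 3.2 and Corollary 3.1}

The matrix $J$ is positive definite by Lemma A.1(ii). So is $I$, because $(\eta_t,\eta_t^2)$ has a nonsingular covariance matrix. Let $W_t=|x_{tR}|+|z_{tR}|$. By Lemma A.2, $W_t^2$ is uniformly integrable, so $\max_{t\le n}W_t=o_p(\sqrt n)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives
$$Z_n=J^{-1}n^{-1/2}\sum_{t=1}^ns_t\Longrightarrow Z .$$
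Near $(m,w)=(0,1)$, the derivatives of $q$ up to order three are bounded by $C(1+\eta^2)$. For $\theta=(\theta_{nR}+\tau/\sqrt n,\theta_{nF})$, Taylor's formula therefore gives, uniformly for bounded $\tau$,
\begin{equation}\label{quad}
\Delta_n(\theta)=\tau^\T J\tau-2\tau^\T JZ_n+o_p(1),\qquad
\frac1{\sqrt n}\frac{\partial\Delta_n(\theta)}{\partial\theta_R}=2J(\tau-Z_n)+o_p(1).
\end{equation}

If $k\ge5$ or $k=p$, there are no fast coordinates. By (\ref{rate}) and (\ref{quad}), $\sqrt n(\widehat\theta_n-\theta_n)$ is within $o_p(1)$ of the $J$-projection of $Z_n$ on $\{\tau:\tau_{p+j}\ge-\lambda_{p+j},\,j\in N\}$. This proves the theorem in these cases.

Now let $k\le4$ and $k<p$. Fix $K$ and put $\mathcal B_n=\{\theta\in\mathcal K:\rho(\theta)\le K/\sqrt n\}$. For any fixed $l_0$ and large $n$, the first $l_0$ terms of (\ref{shell}) give $\rho^2\ge cl_0|\theta_F-\theta_{nF}|^2$ on $\mathcal B_n$. Hence
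\begin{equation}\label{fast}
\sup_{\theta\in\mathcal B_n}\sqrt n|\theta_F-\theta_{nF}|\to0 .
\end{equation}
With (\ref{rate}), this proves the claim about $\widehat\theta_{nF}$. It also shows that, with probability tending to one, $\widehat\alpha_n\ge\alpha_n/2$, so that $w_t\ge1/2$ for all $t$ at $\widehat\theta_n$.

It remains to show that $\widehat\theta_{nF}$ does not affect the score for $\theta_R$. Let $D_{nt}=\sup_{\theta\in\mathcal B_n}d_t(\theta_{nR},\theta_F)$. On $\mathcal B_n$,
$$\rho(\theta_{nR},\theta_F)\le\rho(\theta)+C|\theta_R-\theta_{nR}|\,\|W_t\|_2\le CK/\sqrt n .$$
By Lemma A.3(ii), $\sqrt nD_{nt}$ is bounded in $L^2$. By (\ref{fast}), it tends to zero in probability. Since $W_t^2$ is uniformly integrable, $E(W_t\sqrt nD_{nt})\to0$. Thus
\begin{equation}\label{orth}
n^{-1/2}\sum_{t=1}^n(1+\eta_t^2)W_tD_{nt}=o_p(1),
\end{equation}
the terms before the coupling time being negligible.

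Work on the event $\widehat\theta_n\in\mathcal B_n$, whose probability is close to one for large $K$. Put $\theta^\circ=(\widehat\theta_{nR},\theta_{nF})$, so that $\max_td_t(\theta^\circ)=o_p(1)$. Let $\nabla$ be the gradient in $(m,w)$. With probability tending to one, for all $t\le n$,
\begin{equation}\label{grad}
|\nabla q_t(\widehat\theta_n)-\nabla q_t(\theta^\circ)|\le C(1+\eta_t^2)D_{nt}+C(q_t-\underline q_t)(\widehat\theta_n).
\end{equation}
If $D_{nt}\le1/4$, this is the mean value theorem. Otherwise, use $|\nabla q_t(\theta^\circ)|\le C(1+\eta_t^2)$ and the following bounds, valid for $w\ge1/2$:
$$|\nabla q|\le C\Big\{1+\frac{(\eta-m)^2}w\Big\},\qquad\frac{(\eta-m)^2}w\le q+\eta^2+\log2\le(q-\underline q)+C(1+\eta^2).$$
Multiply (\ref{grad}) by $W_t/\sqrt n$ and sum over $t$. The result is $o_p(1)$ by (\ref{orth}), (\ref{rate}) and $\max_tW_t=o_p(\sqrt n)$. The coordinates $\widehat\theta_{nR}$ are interior, so $\partial\Delta_n(\widehat\theta_n)/\partial\theta_R=0$. Hence $n^{-1/2}\partial\Delta_n(\theta^\circ)/\partial\theta_R=o_p(1)$, and (\ref{quad}) gives
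\begin{equation}\label{lin}
\sqrt n(\widehat\theta_{nR}-\theta_{nR})=Z_n+o_p(1).
\end{equation}
This completes the proof of Theorem 3.2.

For the corollary, take $\lambda=0$. The argument for $k\le4$ used only $\Delta_n(\widehat\theta_n)\le0$ and the first-order condition in $\theta_R$. Both hold for $\widetilde\theta_n$, which therefore satisfies (\ref{lin}) and $\sqrt n(\widetilde\theta_{nF}-\theta_{0F})=o_p(1)$. So (a) implies (b) and (c). If $k\ge5$ and $j\in N$, the limit of $\sqrt n\,\widehat\alpha_{nj}$ is nonnegative, and it is nonconstant because $Z$ has full support. Then (b) and (c) both fail. \hfill$\Box$

\subsection*{Proofs of Theorems 3.3 and 3.4}

Let $P$ and $Q$ be locally equivalent laws of a sequence, with the same initial distribution. Let $H_t^2$ be the squared Hellinger distance between their conditional laws at time $t$. We use two results from Jacod and Shiryaev (2003, Sections V.4 and IV.2).
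\begin{description}
\item[(H1)] If $\sum_tH_t^2\to0$ in $P$-probability along a sequence of such pairs, then their total variation distance tends to zero.
\item[(H2)] If $\sum_tH_t^2<\infty$ $Q$-a.s., then $Q\ll P$.
\end{description}
Under Assumption 3, the squared Hellinger distance between the laws of $\eta_t$ and $m+\sqrt w\,\eta_t$ is at most $C\min(1,|m|+|w-1|)^2$.

For Theorem 3.3, take $\theta^*=\theta_0$. The terms before the coupling time tend to zero because $\theta_n'\to\theta_0$. By (H1), it is enough to show that $n\rho(\theta_n')^2\to0$. Theorem 2.2 gives
$$\rho(\theta_n')^2\le C(|u_n|^{\nu_1}+|v_n|^{\nu_2/2})\qquad\mbox{if }0<\nu_1\le2,\ \ 0<\nu_2\le4,\ \ \nu_1,\nu_2<k .$$
Taking $\nu_1$ close to $\min(k,2)$ and $\nu_2$ close to $\min(k,4)$ settles case (i). In case (ii), integrate the tail bound of Theorem 2.2. Then $E\min(1,u^2x_{tp}^2)$ is $O(|u|)$, $O(u^2\log(1/|u|))$ or $O(u^2)$ for $k=1$, $k=2$ or $k\ge3$. Likewise, $E\min(1,v^2x_{tp}^4)$ is $O(v^{k/2})$, $O(v^2\log(1/v))$ or $O(v^2)$ for $k\le3$, $k=4$ or $k\ge5$. This settles case (ii).

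For Theorem 3.4, let $P$ and $Q$ be the laws of the whole path under (\ref{model}) and (\ref{dar}). With $h_t=\sum_i\alpha_{0i}y_{t-i}^2$, we have $H_t^2\le C\omega_0/h_t$. The event $\mathcal E=\{\sum_t1/h_t<\infty\}$ has $P$-probability one by Theorem 2.1. We show that $Q(\mathcal E)=1$.

Suppose first that $Y_0$ is uniform on $[A\varrho,2A\varrho]^p$, where $\varrho\ge\sqrt{\omega_0}$. By homogeneity, $\sum_t\omega_0/h_t\to0$ in $P$-probability as $A\to\infty$, uniformly in $\varrho$. By (H1), we can fix $A$ such that $Q(\mathcal E)\ge1/2$ for all these initial laws.

Now start from any $Y_0$ with nonzero entries, and let $\varrho\ge\sqrt{\omega_0}$ be as in the proof of Lemma A.1. For a fixed large $K$, the probability (\ref{tight}) under $Q$ is at least $1/2$. On that event, the conditional density of $Y_{L+p}/\varrho$ is bounded below on $[A,2A]^p$. Thus $Q(\mathcal E)\ge c$ for every $Y_0$. By the Markov property, $Q(\mathcal E\mid\mathcal F_t)\ge c$ for all $t$, and L\'evy's zero--one law gives $Q(\mathcal E)=1$.

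By (H2), $Q\ll P$, so all $O_p$ and $o_p$ statements carry over to $Q$. Regard $Z_n$ as a function of the path. Under $P$, $Z_n\Longrightarrow Z$ for every initial value, and hence conditionally on each $\mathcal F_t$. Approximating $dQ/dP$ in $L^1(P)$ by its conditional expectations given $\mathcal F_t$, we get $Z_n\Longrightarrow Z$ under $Q$ as well. The theorem follows. \hfill$\Box$

\subsection*{Proof of Theorem 4.1}

Under $H_0$, the ratios $r_t=\phi_{01}+\sqrt{\alpha_{01}}\,\eta_t\,\mathrm{sign}(y_{t-1})$ are i.i.d.\ with a continuous law. Given $\widehat t$, the other $n-1$ values $|r_t|$ are exchangeable and have no ties. This gives the null distribution.

Under either alternative we verify three facts.

(a) {\it The $r_t$ are tight, uniformly in $t$ and $n$.} Under $H_2$ this follows from stationarity. Under $H_1$,
\begin{equation}\label{ratio}
r_{t+1}=\phi_1+\phi_{2n}/r_t+\mathrm{sign}(y_t)\,\eta_{t+1}(\alpha_1+\alpha_{2n}/r_t^2)^{1/2}.
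\end{equation}
The conditional densities of the ratios are thus bounded. So $1/r_t$ is uniformly tight, and by (\ref{ratio}) so is $r_{t+1}$.

(b) {\it $|r_{\widehat t}|=O_p(1/n)$.} For adapted events $E_t$, the probability that none occurs while $\sum_tP(E_t\mid\mathcal F_{t-1})\ge a$ is at most $e^{-a}$. Take $E_t=\{|r_t|\le K/n\}$, with $n\ge K$. Under $H_1$, its conditional probability is at least $cK/n$ when $|r_{t-1}|\ge1$, an event that itself has conditional probability at least $c$. Under $H_2$, the same bound holds when $|\mu_t|$, $\sigma_t$, $|y_{t-1}|$ and $1/|y_{t-1}|$ are below a large constant. In both cases such times form a positive fraction of the sample with probability tending to one. Hence $P(|r_{\widehat t}|>K/n)\le e^{-cK}+o(1)$.

(c) {\it For fixed $K$ and $A$, $\sum_{t<n}P(|r_t|\le K/n,\,|r_{t+1}|\le A)\to0$.} Under $H_1$, $P(|r_t|\le K/n)\le CK/n$. On this event, $(|\phi_{2n}|+\sqrt{\alpha_{2n}})/|r_t|\to\infty$ uniformly. So the location or the scale in (\ref{ratio}) diverges, and $P(|r_{t+1}|\le A\mid\mathcal F_t)\to0$ uniformly. Under $H_2$, the two conditions imply $|y_t|\le K|y_{t-1}|/n$ and $|y_{t+1}|\le AK|y_{t-1}|/n$. The conditional densities of $y_t$ and $y_{t+1}$ are bounded, so each term is $O(n^{-2})$.

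Since also $P(|r_n|\le K/n)\to0$, (b) and (c) show that $|r_{\widehat t+1}|\to\infty$ in probability. Thus, for each $A$, $\widehat p_n\le(n-1)^{-1}\#\{t\le n:|r_t|>A\}$ with probability tending to one. By (a), this bound has small mean when $A$ is large. \hfill$\Box$

\subsection*{Proof of Theorem 4.2}

Fix a lag $l\ge1$. The conditional density of $y_t$ is bounded, so $|y_{t-1}|^{-1}$ and $|y_{t-1}y_{t-l-1}|^{-1}$ have finite moments of every order below one. Their sums over the sample are therefore $O_p(n^{1+\epsilon})$ for all $\epsilon>0$. Also, $\max_{t\le n}|y_t|=O_p(n^{1/\nu})$ with $\nu>4$. Hence $\sum|r_t|=o_p(n^{5/4})$ and $\sum|r_tr_{t-l}|=o_p(n^{3/2})$. Since $\bar r_n=o_p(n^{1/4})$, we get
$$\sum|e_t|=o_p(n^{5/4}),\qquad\sum|e_te_{t-l}|=o_p(n^{3/2}).$$

As in (b) above, the first $t\ge1$ with $|y_t|\le K/n$ is less than $n$ with probability at least $1-e^{-cK}-o(1)$. The next observation exceeds $1/K$ in modulus with conditional probability at least $1-C/K$, and then $|r_{t+1}|\ge n/K^2$. So $e^*=\max_{t\le n}|e_t|$ satisfies $n/e^*=O_p(1)$, while $\min_{t\le n}|e_t|=o_p(n^{1/4})$. With probability tending to one, the centered sums of squares of $\{e_t\}$ and $\{e_t^2\}$ are thus at least $c(e^*)^2$ and $c(e^*)^4$.

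The corresponding centered sums of lag-$l$ products are bounded in modulus by
$$\sum|e_te_{t-l}|+\frac3n\Big(\sum|e_t|\Big)^2=o_p(n^{3/2})$$
and
$$\Big(\sum|e_te_{t-l}|\Big)^2+\frac{3(e^*)^2}n\Big(\sum|e_t|\Big)^2=o_p(n^3)+(e^*)^2o_p(n^{3/2}).$$
Both autocorrelations are therefore $o_p(n^{-1/2})$. \hfill$\Box$

\begin{center}{\bf REFERENCES}\end{center}

\begin{description}
\item \textsc{Andrews, D. W. K.} (1999). Estimation when a parameter is on a boundary. \textit{Econometrica} \textbf{67}, 1341--1383.
\item \textsc{Billingsley, P.} (1999). \textit{Convergence of Probability Measures} (2nd ed.). Wiley.
\item \textsc{Chan, N. H.} and \textsc{Ng, C. T.} (2009). Statistical inference for non-stationary GARCH($p,q$) models. \textit{Electron. J. Stat.} \textbf{3}, 956--992.
\item \textsc{Chen, M.}, \textsc{Li, D.} and \textsc{Ling, S.} (2014). Non-stationarity and quasi-maximum likelihood estimation on a double autoregressive model. \textit{J. Time Series Anal.} \textbf{35}, 189--202.
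\item \textsc{Cline, D. B. H.} and \textsc{Pu, H. H.} (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. \textit{Ann. Appl. Probab.} \textbf{14}, 1920--1949.
\item \textsc{Davis, R. A.}, \textsc{Knight, K.} and \textsc{Liu, J.} (1992). M-estimation for autoregressions with infinite variance. \textit{Stochastic Process. Appl.} \textbf{40}, 145--180.
\item \textsc{Davis, R. A.} and \textsc{Resnick, S.} (1986). Limit theory for the sample covariance and correlation functions of moving averages. \textit{Ann. Statist.} \textbf{14}, 533--558.
\item \textsc{Engle, R. F.} (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \textit{Econometrica} \textbf{50}, 987--1007.
\item \textsc{Francq, C.} and \textsc{Zako\"{i}an, J.-M.} (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. \textit{Stochastic Process. Appl.} \textbf{117}, 1265--1284.
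\item \textsc{Francq, C.} and \textsc{Zako\"{i}an, J.-M.} (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \textit{Econometrica} \textbf{80}, 821--861.
\item \textsc{Guo, S.}, \textsc{Li, D.} and \textsc{Li, M.} (2019). Strict stationarity testing and GLAD estimation of double autoregressive models. \textit{J. Econometrics} \textbf{211}, 319--337.
\item \textsc{Hafner, C. M.} and \textsc{Preminger, A.} (2015). An ARCH model without intercept. \textit{Econom. Lett.} \textbf{129}, 13--17.
\item \textsc{Hafner, C. M.} and \textsc{Preminger, A.} (2026). A zero intercept Vec model. ISBA Reprint 2026/12, UCLouvain.
\item \textsc{Hall, P.} and \textsc{Heyde, C. C.} (1980). \textit{Martingale Limit Theory and Its Application}. Academic Press.
\item \textsc{Jacod, J.} and \textsc{Shiryaev, A. N.} (2003). \textit{Limit Theorems for Stochastic Processes} (2nd ed.). Springer.
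\item \textsc{Jensen, S. T.} and \textsc{Rahbek, A.} (2004). Asymptotic normality of the QMLE estimator of ARCH in the nonstationary case. \textit{Econometrica} \textbf{72}, 641--646.
\item \textsc{Jiang, F.}, \textsc{Li, D.} and \textsc{Zhu, K.} (2020). Non-standard inference for augmented double autoregressive models with null volatility coefficients. \textit{J. Econometrics} \textbf{215}, 165--183.
\item \textsc{Levental, S.} (1988). Uniform limit theorems for Harris recurrent Markov chains. \textit{Probab. Theory Related Fields} \textbf{80}, 101--118.
\item \textsc{Li, D.}, \textsc{Guo, S.} and \textsc{Zhu, K.} (2015). A double AR model without intercept: an alternative to modeling nonstationarity and heteroscedasticity. arXiv:1506.01391. A later version appeared in \textit{Econometric Rev.} \textbf{38} (2019), 319--331.
\item \textsc{Li, D.}, \textsc{Zhang, X.}, \textsc{Zhu, K.} and \textsc{Ling, S.} (2018). The ZD-GARCH model: a new way to study heteroscedasticity. \textit{J. Econometrics} \textbf{202}, 1--17.
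\item \textsc{Ling, S.} (2004). Estimation and testing stationarity for double autoregressive models. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{66}, 63--78.
\item \textsc{Ling, S.} (2007). A double AR($p$) model: structure and estimation. \textit{Statist. Sinica} \textbf{17}, 161--175.
\item \textsc{Ling, S.} and \textsc{Li, D.} (2008). Asymptotic inference for a nonstationary double AR(1) model. \textit{Biometrika} \textbf{95}, 257--263.
\item \textsc{Ljung, G. M.} and \textsc{Box, G. E. P.} (1978). On a measure of lack of fit in time series models. \textit{Biometrika} \textbf{65}, 297--303.
\item \textsc{McLeod, A. I.} and \textsc{Li, W. K.} (1983). Diagnostic checking ARMA time series models using squared-residual autocorrelations. \textit{J. Time Series Anal.} \textbf{4}, 269--273.
\item \textsc{van de Geer, S.} (2000). \textit{Empirical Processes in M-Estimation}. Cambridge University Press.
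\item \textsc{van den Dries, L.} (1998). \textit{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item \textsc{van der Vaart, A. W.} and \textsc{Wellner, J. A.} (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\item \textsc{Wilkie, A. J.} (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \textit{J. Amer. Math. Soc.} \textbf{9}, 1051--1094.
\end{description}

\end{document}
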